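\documentclass[letterpaper,9pt,twocolumn]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage[left=16mm,right=16mm,top=19mm,bottom=25mm]{geometry}
\usepackage{amsmath,amssymb,mathrsfs,cite}

\newcommand{\tc}{\tilde{c}}
\newcommand{\tI}{\tilde{I}}
\newcommand{\tR}{\tilde{R}}
\newcommand{\cB}{{\mathcal{B}}}
\newcommand{\tB}{\tilde{\cB}}
\newcommand{\vbeta}{\vec{\beta}}
\newcommand{\sS}{{\mathscr{S}}}
\newcommand{\sM}{{\mathscr{M}}}
\newcommand{\cD}{{\mathcal{D}}}
\newcommand{\cL}{{\mathcal{L}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\cS}{{\mathcal{S}}}
\newcommand{\cT}{{\mathcal{T}}}
\newcommand{\cV}{{\mathcal{V}}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\title{\Large\bf A Short Proof of the Stability Theorem for Epidemic Population Games\\ With Nonnegligible Disease Death Rate}
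\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cert\'orio, Martins and La showed that a dynamic payoff mechanism globally stabilizes an SIRS epidemic with disease deaths at the endemic equilibrium with the lowest transmission rate that a budget allows. Their theorem concerns bounded, Nash stationary, $\delta$-passive protocols whose dissipation does not decrease when payoffs are scaled up. It assumes a moderate death rate, transmission rates above the endemic threshold, and a nondegenerate budget. The known argument bounds the state of the mechanism, which the Lyapunov function does not control, and uses a LaSalle-type analysis. We give a complete proof, under the same hypotheses, that needs neither of these stages. One scalar auxiliary function selects a sequence of times along which the state tends to the equilibrium, and Lyapunov stability turns this into convergence.
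\end{abstract}

\section{INTRODUCTION}

An epidemic population game~\cite{MCL,CML} couples an epidemic to the choices of a large population. Each agent follows one of $n\geq 2$ strategies, and the safer strategies cost more. A planner offers rewards $r(t)\in\mathbb{R}^n$ against the costs $c\in\mathbb{R}^n$, so that the agents respond to the payoff vector
\begin{equation}
p(t):=r(t)-c .
\end{equation}
The planner wants the lowest long-run transmission rate that a budget $c^*$ can sustain. This article gives a short, self-contained proof of the main result of~\cite{CML}, restated with its hypotheses as Theorem~\ref{thm:main} below.

\subsection{Brief Overview of~\cite{CML}}

In~\cite{CML} the rewards are driven by a scalar integrator $q$, designed so that a function $\cL$ is nonincreasing along the closed loop. Two obstacles separate this from convergence: {\bf(1)}~sublevel sets of $\cL$ can be unbounded in~$q$, and {\bf(2)}~the derivative of $\cL$ vanishes at points that are not equilibria.

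The proof outlined in~\cite{CML} adapts the four-step LaSalle-type argument of~\cite[Appendix~A]{MCL}, which treats a zero death rate. It uses uniform bounds on the endemic equilibrium and its derivatives to obtain a uniform estimate of $\dot q$. That estimate feeds a separate step showing that $q(t)$ is bounded. Our comparison with the four-step argument is based on this outline.

\subsection{Contributions and Comparison to~\cite{CML}}

The model, the mechanism, $\cL$ and its dissipation inequality are those of~\cite{CML}. Our contribution is the passage from that inequality to convergence. Let $\tB$ be the deviation of the transmission rate from its target. For each positive integer $k$, the function
\begin{equation}\label{eq:aux}
k\cL+\ln\cosh(q+\tB)
\end{equation}
is nonnegative, so at some time $t_k$ its derivative is at least $-1/k$. We show that the state tends to the equilibrium along a subsequence of these times. Because the equilibrium is Lyapunov stable, this proves the theorem.

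Both obstacles are thus removed by one inequality. The proof uses {\bf(1)}~no a priori bound on $q$, {\bf(2)}~no uniform error estimate for $\dot q$, {\bf(3)}~no invariance principle or Barbalat lemma, and {\bf(4)}~no formula for the endemic equilibrium. We invoke no result of~\cite{MCL,CML}. Routine facts about the model are proved in the Appendix.

\subsection{Related Literature}

Evolutionary dynamics are treated in~\cite{Sandholm}, and $\delta$-passivity is due to Fox and Shamma~\cite{FS}. The epidemic part of $\cL$ descends from the Lyapunov function of O'Regan et al.~\cite{ORegan}. The scaling condition~\eqref{eq:scale}, and the idea of using it to handle large payoffs, come from~\cite{MCL}.

Later work changes the setting. Park et al.~\cite{Park} consider perturbed best response dynamics, which are not Nash stationary. Cert\'orio et al.~\cite{CMLA} construct mechanisms for more general exogenous systems. Jeng and Martins~\cite{JM} apply LaSalle's principle to mechanisms whose state is assumed to stay in a compact set.

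Supplementing a weak Lyapunov function with an auxiliary function is an idea of Matrosov~\cite{Matrosov}; see also~\cite{MM}. Evaluating a differential equation along well-chosen times is in the spirit of the fluctuation method of Hirsch, Hanisch and Gabriel~\cite{HHG}. We need no theorem from these works. What is specific to this article is the choice~\eqref{eq:aux} and its use when $q$ may be unbounded.

\section{EVOLUTIONARY DYNAMICS MODEL (EDM)}

The strategies' shares form a vector $x(t)$ in the simplex $\mathbb{X}:=\{x\in[0,1]^n \mid \sum_i x_i=1\}$. They obey
\begin{equation}\tag{EDM}
\begin{aligned}
\dot x&=\cV(x,p),\\
\cV_i(x,p)&:=\sum_{j\neq i}\big(x_j\cT_{ji}(x,p)-x_i\cT_{ij}(x,p)\big),
\end{aligned}
\end{equation}
where the \emph{protocol} $\cT:\mathbb{X}\times\mathbb{R}^n\to[0,\bar\cT]^{n\times n}$ is Lipschitz continuous. A prime denotes transposition, and $\sM(p):=\arg\max_{x\in\mathbb{X}}p'x$ is the set of best responses to~$p$.

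\subsection{Assumptions on the Protocol}

\begin{assumption}\label{as:NS}
{\bf (Nash Stationarity)} For all $x$ and $p$, we have $\cV(x,p)=0$ if and only if $x\in\sM(p)$.
\end{assumption}

\begin{assumption}\label{as:pass}
{\bf ($\delta$-Passivity and Scaling)} There are functions $\cS,\cP:\mathbb{X}\times\mathbb{R}^n\to\mathbb{R}_{\geq0}$, with $\cS$ differentiable and $\cP$ Lipschitz continuous, each vanishing exactly where $\cV$ does. For all $x\in\mathbb{X}$, $p,u\in\mathbb{R}^n$ and $\alpha\geq1$, they satisfy
\begin{subequations}
\begin{align}
\frac{\partial\cS}{\partial x}\cV+\frac{\partial\cS}{\partial p}u&\leq-\cP+u'\cV\quad\text{at }(x,p),\label{eq:pass}\\
\cP(x,\alpha p)&\geq\cP(x,p).\label{eq:scale}
\end{align}
\end{subequations}
\end{assumption}

Under the two assumptions, at every $(x,p)$,
\begin{equation}\label{eq:zeros}
\cS=0\ \Leftrightarrow\ \cP=0\ \Leftrightarrow\ \cV=0\ \Leftrightarrow\ x\in\sM(p).
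\end{equation}

\section{EPIDEMIC POPULATION GAME (EPG)}

The strategies have transmission rates $0<\vbeta_1<\dots<\vbeta_n$ and costs $c_1>\dots>c_n$, and we write $\tc_i:=c_i-c_n$. The population's transmission rate is $\cB:=\vbeta'x$. By (EDM), $\dot\cB=\sum_{i,j}x_i\cT_{ij}(\vbeta_j-\vbeta_i)$. Since $0\leq\cT_{ij}\leq\bar\cT$, it follows that
\begin{equation}\label{eq:Bdot}
-n\bar\cT(\cB-\vbeta_1)\ \leq\ \dot\cB\ \leq\ n\bar\cT(\vbeta_n-\cB).
\end{equation}

\subsection{The SIRS Model with Disease Deaths}

The infectious and recovered fractions satisfy
\begin{subequations}\label{eq:SIRS}
\begin{align}
\dot I&=\big(\cB(1-I-R)+\delta I-\sigma\big)I,\\
\dot R&=\gamma I-\omega R+\delta RI,
\end{align}
\end{subequations}
with $\sigma:=\theta+\gamma+\delta$ and $\omega:=\theta+\psi$. The nonnegative constants $\theta,\gamma,\delta,\psi$ are the rates of birth, recovery, disease death and loss of immunity. (The natural death rate in~\cite{CML} cancels from $\sigma$ and $\omega$.)

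\begin{assumption}\label{as:rates}
$0<\delta<\min\{\omega,\gamma\}$ and $\sigma<\vbeta_1$.
\end{assumption}

\begin{remark}\label{rem:endemic}
For each constant $\cB>\sigma$, system~\eqref{eq:SIRS} has exactly one equilibrium $(\hat I_\cB,\hat R_\cB)$ in $(0,1]\times[0,1]$. It is smooth in $\cB$, and $\hat I_\cB+\hat R_\cB<1$ (see Appendix).
\end{remark}

Put $\tI:=\hat I_\cB-I$ and $\tR:=\hat R_\cB-R$. Subtracting the equilibrium equations turns~\eqref{eq:SIRS} into
\begin{subequations}\label{eq:SIRS2}
\begin{align}
\dot I&=\big(\cB\tR+(\cB-\delta)\tI\big)I,\\
\dot R&=(\omega-\delta I)\tR-(\gamma+\delta\hat R_\cB)\tI .
\end{align}
\end{subequations}

\subsection{The Budget and the Target State}

\begin{assumption}\label{as:budget}
The budget $c^*$ lies in $(0,\tc_1)\setminus\{\tc_1,\dots,\tc_n\}$, and $\vbeta'x$ has a unique minimizer $x^*$ on $\{x\in\mathbb{X}\mid\tc'x\leq c^*\}$.
\end{assumption}

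Uniqueness is part of the definition of $x^*$ in~\cite{CML}, where it is secured by a convexity condition on the costs (see Appendix). Set $\beta^*:=\vbeta'x^*$, $\tB:=\cB-\beta^*$ and $(I^*,R^*):=(\hat I_{\beta^*},\hat R_{\beta^*})$.

\begin{remark}\label{rem:LP}
We have $\tc'x^*=c^*$, and $x^*$ has exactly two nonzero entries, with indices $i^*<j^*$ (see Appendix). In particular, $\vbeta_{i^*}<\beta^*<\vbeta_{j^*}$.
\end{remark}

\subsection{The Payoff Mechanism}

Fix $r^*$ with $r_\ell^*=\tc_\ell$ for $\ell\in\{i^*,j^*\}$ and $r^*_\ell<\tc_\ell$ otherwise. The entries of $r^o:=r^*-c$ are then largest exactly at $i^*$ and $j^*$. The mechanism is
\begin{equation}\label{eq:mech}
\dot q=G,\qquad r=q\vbeta+r^*,\qquad p=q\vbeta+r^o,
\end{equation}
with $G$ given in~\eqref{eq:G} below. The \emph{closed loop} consists of (EDM), \eqref{eq:SIRS} and~\eqref{eq:mech}. Its state $Y:=(I,R,x,q)$ belongs to
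\[
\mathbb{Y}:=\{(I,R)\mid I>0,\ R\geq0,\ I+R\leq1\}\times\mathbb{X}\times\mathbb{R}.
\]

\section{LYAPUNOV FUNCTION AND MAIN RESULT}

Assumptions~\ref{as:NS}--\ref{as:budget} are in force throughout this section. Given $\upsilon>0$, let $a_\cB:=\cB/(\gamma+\delta\hat R_\cB)$ and define, as in~\cite{CML},
\begin{align}
\cL(Y)&:=\sS(I,R,\cB)+\cS(x,p),\\
\sS(I,R,\cB)&:=\Big(\hat I_\cB\ln\frac{\hat I_\cB}{I}-\tI\Big)+\frac{a_\cB}{2}\tR^2+\frac{\upsilon^2}{2}\tB^2 .
\end{align}
The term in parentheses is positive unless $\tI=0$, because $\ln s<s-1$ for positive $s\neq1$. The mechanism uses $G:=-\partial_\cB\sS$, that is,
\begin{multline}\label{eq:G}
G=-\upsilon^2\tB+(\partial_\cB\hat I_\cB)\ln\frac{I}{\hat I_\cB}\\
-\Big(a_\cB\,\partial_\cB\hat R_\cB+\tfrac12\tR\,\partial_\cB a_\cB\Big)\tR .
\end{multline}
This is a smooth function of $(I,R,x)$ alone, and
\begin{equation}\label{eq:G0}
\tI=\tR=0\quad\Longrightarrow\quad G=-\upsilon^2\tB .
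\end{equation}

\subsection{Dissipation and Best Responses}

The dissipation rate is
\[
\cD(Y):=\cP(x,p)+(\cB-\delta)\tI^2+a_\cB(\omega-\delta I)\tR^2 .
\]
The coefficients of $\tI^2$ and $\tR^2$ are positive by Assumption~\ref{as:rates}.

\begin{lemma}\label{lem:diss}
The solution from any $Y(0)\in\mathbb{Y}$ exists in $\mathbb{Y}$ for all $t\geq0$. Along it, $I$ is bounded away from zero, $\dot q$ is bounded, and
\begin{equation}\label{eq:diss}
\tfrac{d}{dt}\cL(Y(t))\leq-\cD(Y(t))\leq0 .
\end{equation}
\end{lemma}

\noindent{\bf Proof:} Consider the maximal solution in $\mathbb{Y}$ (see Appendix). We have $\partial_I\sS=-\tI/I$, $\partial_R\sS=-a_\cB\tR$ and $\partial_\cB\sS=-G$. On substituting~\eqref{eq:SIRS2}, the terms $\mp\cB\tI\tR$ cancel, leaving
\[
\tfrac{d}{dt}\sS=-(\cB-\delta)\tI^2-a_\cB(\omega-\delta I)\tR^2-G\dot\cB .
\]
Taking $u=\dot p=G\vbeta$ in~\eqref{eq:pass} gives $\frac{d}{dt}\cS\leq-\cP+G\dot\cB$. Adding the two relations proves~\eqref{eq:diss}.

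Hence $\hat I_\cB\ln(\hat I_\cB/I)\leq\cL(Y(0))+1$. As $\hat I_\cB$ has a positive minimum on $[\vbeta_1,\vbeta_n]$, this keeps $I$ away from zero. So $(I,R,x)$ stays in a compact set on which $G$ is continuous, and $\dot q=G$ is bounded. On bounded time intervals $Y$ therefore stays in a compact subset of $\mathbb{Y}$, and the solution is global.~$\square$

\medskip
The next lemma explains why $q+\tB$ appears in~\eqref{eq:aux}.

\begin{lemma}\label{lem:sign}
If $x\in\sM(q\vbeta+r^o)$ and $\tB\,(q+\tB)\leq0$, then $(x,q)=(x^*,0)$.
\end{lemma}

\noindent{\bf Proof:} Suppose $q\neq0$. By Remark~\ref{rem:LP}, some $\ell\in\{i^*,j^*\}$ has $q\vbeta_\ell>q\beta^*$. Since $p'x\geq p_\ell$ and $x'r^o\leq r^o_\ell$, we get $q\cB\geq q\vbeta_\ell>q\beta^*$. Thus $q\tB>0$, contrary to the hypothesis.

So $q=0$, and the hypothesis gives $\tB=0$. Now $x\in\sM(r^o)$ is supported on $\{i^*,j^*\}$, and $x^*$ is the only such point with $\vbeta'x=\beta^*$.~$\square$

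\subsection{Stability Notion and Main Result}

\begin{definition}
Following~\cite{CML}, a point $e^*\in\mathbb{Y}$ is globally asymptotically stable {\bf(GAS)} if {\bf(i)}~it is the unique zero of $\cL$ in $\mathbb{Y}$, and {\bf(ii)}~every closed-loop solution starting in $\mathbb{Y}$ accumulates at $e^*$, and nowhere else, as $t\to\infty$.
\end{definition}

\begin{theorem}\label{thm:main}
{\bf (Cert\'orio, Martins and La~\cite{CML})} Let Assumptions~\ref{as:NS}--\ref{as:budget} hold, let $\upsilon>0$, and let $G$ be given by~\eqref{eq:G}. Then $e^*:=(I^*,R^*,x^*,0)$ is GAS. Moreover, $e^*$ is Lyapunov stable, and for every $Y(0)\in\mathbb{Y}$,
\[
\lim_{t\to\infty}Y(t)=e^*,\qquad\lim_{t\to\infty}r(t)'x(t)=c^* .
\]
\end{theorem}

\noindent{\bf Proof of Theorem~\ref{thm:main}:}

\smallskip
\noindent\emph{Step 1: $e^*$ is stable.} By~\eqref{eq:zeros}, $\cL(Y)=0$ if and only if $\tI=\tR=\tB=0$ and $x\in\sM(p)$. The point $e^*$ meets these conditions because $x^*\in\sM(r^o)$, and by Lemma~\ref{lem:sign} no other point does. This proves~(i).

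For $0<\epsilon<I^*$, the function $\cL$ has a positive minimum on the compact set $\{Y\in\mathbb{Y}\mid\|Y-e^*\|=\epsilon\}$. A solution that comes close enough to $e^*$ has $\cL$ below this minimum, so by~\eqref{eq:diss} it stays within $\epsilon$ of $e^*$ thereafter. Hence $e^*$ is Lyapunov stable, and any solution that comes arbitrarily close to $e^*$ converges to it.

\smallskip
\noindent\emph{Step 2: every solution comes arbitrarily close to $e^*$.} Fix a solution and put $w:=q+\tB$. Its derivative $\dot w=G+\dot\cB$ is bounded, by Lemma~\ref{lem:diss} and~\eqref{eq:Bdot}. For each integer $k\geq1$, the function $k\cL(Y(t))+\ln\cosh w(t)$ is nonnegative on $[0,\infty)$, so its derivative is at least $-1/k$ at some time $t_k$. By~\eqref{eq:diss},
\begin{equation}\label{eq:key}
0\leq k\,\cD(Y(t_k))\leq\dot w(t_k)\tanh w(t_k)+\tfrac1k .
\end{equation}
The right side is bounded, so $\cD(Y(t_k))\to0$.

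Pass to a subsequence along which
\[
(I,R,x,\tB,\dot\cB)(t_k)\to(\bar I,\bar R,\bar x,d,b),\qquad q(t_k)\to\bar q,
\]
where $\bar I>0$ and we allow $\bar q\in[-\infty,\infty]$. Since $\cD(Y(t_k))\to0$, we have $\cP(x(t_k),p(t_k))\to0$, and $\tI=\tR=0$ at $(\bar I,\bar R,\bar x)$. By~\eqref{eq:G0}, $\dot w(t_k)\to b-\upsilon^2d$. With $\tanh(\pm\infty):=\pm1$, inequality~\eqref{eq:key} yields
\begin{equation}\label{eq:limit}
(b-\upsilon^2d)\tanh(\bar q+d)\geq0 .
\end{equation}

Suppose $\bar q=\pm\infty$. Then $p(t_k)/|q(t_k)|\to\pm\vbeta$, and by~\eqref{eq:scale},
\[
\cP(\bar x,\pm\vbeta)=\lim_k\cP\Big(x(t_k),\frac{p(t_k)}{|q(t_k)|}\Big)\leq\lim_k\cP\big(x(t_k),p(t_k)\big)=0 .
\]
So $\bar x\in\sM(\pm\vbeta)$. If $\bar q=+\infty$, this means $\vbeta'\bar x=\vbeta_n$, and~\eqref{eq:Bdot} gives $b\leq0<d$. If $\bar q=-\infty$, it means $\vbeta'\bar x=\vbeta_1$, and~\eqref{eq:Bdot} gives $b\geq0>d$. Both contradict~\eqref{eq:limit}.

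Hence $\bar q$ is finite, and $\cP(\bar x,\bar p)=0$ for $\bar p:=\bar q\vbeta+r^o$. By~\eqref{eq:zeros}, $\bar x\in\sM(\bar p)$ and $b=\vbeta'\cV(\bar x,\bar p)=0$. Now~\eqref{eq:limit} says that $d\,(\bar q+d)\leq0$, so Lemma~\ref{lem:sign} gives $(\bar x,\bar q)=(x^*,0)$. As $\tI=\tR=0$ at the limit, also $(\bar I,\bar R)=(I^*,R^*)$. Thus $Y(t_k)\to e^*$.

By Step~1, $Y(t)\to e^*$, which proves~(ii). Finally, $r(t)'x(t)\to(r^*)'x^*=\tc'x^*=c^*$.~$\square$

\section*{APPENDIX}

\noindent{\bf Proof of Remark~\ref{rem:endemic}.} For $I\in(0,1]$, the equilibrium equations of~\eqref{eq:SIRS} are $R=\gamma I/(\omega-\delta I)$ and
\[
F(\cB,I):=(\cB-\delta)I+\frac{\cB\gamma I}{\omega-\delta I}-(\cB-\sigma)=0 .
\]
Since $\cB>\sigma>\delta$ and $\omega>\delta$, we have $\partial_IF>0$ on $[0,1]$ and $F(\cB,0)<0<F(\cB,1)$. So there is exactly one root $\hat I_\cB$, and it is smooth in $\cB$ by the implicit function theorem. Also $\hat R_\cB>0$ and $\cB(1-\hat I_\cB-\hat R_\cB)=\sigma-\delta\hat I_\cB>0$.

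\medskip
\noindent{\bf Proof of Remark~\ref{rem:LP}.} The first vertex of $\mathbb{X}$ is infeasible, so it differs from $x^*$. If $\tc'x^*<c^*$, a small move toward that vertex would remain feasible and lower $\vbeta'x$. Hence $\tc'x^*=c^*$, and $x^*$ is not a vertex because $c^*$ is none of the $\tc_\ell$. If $x^*$ had three nonzero entries, some $v\neq0$ supported on them would satisfy $\sum_\ell v_\ell=\tc'v=0$. For small $\epsilon$, both $x^*\pm\epsilon v$ would be feasible and one would be no worse than $x^*$, contradicting uniqueness.

\medskip
\noindent{\bf The cost condition of~\cite{CML} implies uniqueness of $x^*$.} That condition says that the positive slopes $s_\ell:=(c_\ell-c_{\ell+1})/(\vbeta_{\ell+1}-\vbeta_\ell)$ are strictly decreasing. Choose $i$ with $\tc_{i+1}<c^*<\tc_i$. The sequence $\tc_\ell+s_i\vbeta_\ell$ has increments $(s_i-s_\ell)(\vbeta_{\ell+1}-\vbeta_\ell)$, so it attains its minimum $\mu$ exactly at $\ell=i,i+1$. Every feasible $x$ therefore has $s_i\vbeta'x\geq\mu-c^*$. Equality holds exactly at the one point supported on $\{i,i+1\}$ with $\tc'x=c^*$.

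\medskip
\noindent{\bf Solutions in $\mathbb{Y}$.} We use the standard existence theorem on a constraint set~\cite{Nagumo}. Suppose a locally Lipschitz vector field on a locally closed convex set lies in the tangent cone at every point. Then each initial point has a unique maximal forward solution in the set, and a maximal solution with finite lifetime leaves every compact subset.

The set $\mathbb{Y}$ is convex and locally closed, and the closed-loop field is locally Lipschitz on it. The cone condition holds because $\sum_i\dot x_i=0$, $\dot x_i\geq0$ when $x_i=0$, $\dot R=\gamma I>0$ when $R=0$, and $\dot I+\dot R=-\theta I-\omega R\leq0$ when $I+R=1$.

\begin{thebibliography}{99}

\bibitem{MCL} N.~C. Martins, J.~Cert\'orio, and R.~J. La, ``Epidemic population games and evolutionary dynamics,'' \emph{Automatica}, vol.~153, 111016, 2023. arXiv:2201.10529.

\bibitem{CML} J.~Cert\'orio, N.~C. Martins, and R.~J. La, ``Epidemic population games with nonnegligible disease death rate,'' arXiv preprint, April 2022.

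\bibitem{Sandholm} W.~H. Sandholm, \emph{Population Games and Evolutionary Dynamics}. MIT Press, 2010.

\bibitem{FS} M.~J. Fox and J.~S. Shamma, ``Population games, stable games, and passivity,'' \emph{Games}, vol.~4, pp.~561--583, 2013.

\bibitem{ORegan} S.~M. O'Regan, T.~C. Kelly, A.~Korobeinikov, M.~J.~A. O'Callaghan, and A.~V. Pokrovskii, ``Lyapunov functions for SIR and SIRS epidemic models,'' \emph{Applied Mathematics Letters}, vol.~23, pp.~446--448, 2010.

\bibitem{Park} S.~Park, J.~Cert\'orio, N.~C. Martins, and R.~J. La, ``Epidemic population games and perturbed best response dynamics,'' arXiv:2401.15475, 2024.

\bibitem{CMLA} J.~Cert\'orio, N.~C. Martins, R.~J. La, and M.~Arcak, ``Incentive designs for learning agents to stabilize coupled exogenous systems,'' arXiv preprint, March 2024.

\bibitem{JM} T.~Jeng and N.~C. Martins, ``Learning in large populations with anticipatory payoffs: Bregman meets Willems and Lyapunov,'' arXiv:2610.04086, 2026.

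\bibitem{Matrosov} V.~M. Matrosov, ``On the stability of motion,'' \emph{Journal of Applied Mathematics and Mechanics}, vol.~26, pp.~1337--1353, 1962.

\bibitem{MM} M.~Malisoff and F.~Mazenc, \emph{Constructions of Strict Lyapunov Functions}. Springer, 2009.

\bibitem{HHG} W.~M. Hirsch, H.~Hanisch, and J.-P. Gabriel, ``Differential equation models of some parasitic infections: Methods for the study of asymptotic behavior,'' \emph{Communications on Pure and Applied Mathematics}, vol.~38, pp.~733--753, 1985.

\bibitem{Nagumo} M.~Nagumo, ``\"Uber die Lage der Integralkurven gew\"ohnlicher Differentialgleichungen,'' \emph{Proceedings of the Physico-Mathematical Society of Japan}, vol.~24, pp.~551--559, 1942.

\end{thebibliography}

\end{document}
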